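\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{An exact semi-local convergence criterion for the Gauss-Newton method under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gauss-Newton method for nonlinear systems whose derivative satisfies a majorant condition and whose residual satisfies H\"aussler's inequality with a constant $\kappa<1$. That inequality is imposed only along Gauss-Newton steps. For every majorant function and every $\kappa$, we determine the largest length of the first step that guarantees convergence. Up to this threshold the method converges at an explicit linear rate; beyond it the system may have no least squares solution at all. We also give an integral lower bound for the threshold, which is exact for $\kappa=0$, exact for Lipschitz derivatives, and asymptotically exact as $\kappa\to1$. Results of Kantorovich type and of Smale type follow as special cases.
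\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^n$ be open and let $F:\Omega\to\R^m$ be continuously differentiable. A \emph{least squares solution} of the system $F(x)=0$ is a stationary point of $\|F\|^2$, or equivalently a point where $F'(x)^\dagger F(x)=0$. The Gauss-Newton method looks for such a point by the iteration
\begin{equation}\label{gn}
x_{k+1}=G_F(x_k),\qquad G_F(x):=x-F'(x)^\dagger F(x).
\end{equation}
The part of $F(x)$ that the linearized system cannot remove is
\[
r_F(x):=\big(I-F'(x)F'(x)^\dagger\big)F(x).
\]
When $F'$ is not surjective, semi-local theorems usually control it by the hypothesis
\begin{equation}\label{two}
\|F'(y)^\dagger r_F(x)\|\le\kappa\|x-y\|\qquad\text{for all }x,y\in\Omega,
\end{equation}
with $0\le\kappa<1$. We shall need only the weaker form used by Bock \cite{Bock}:
\begin{equation}\label{one}
\|F'(y)^\dagger r_F(x)\|\le\kappa\|x-y\|\qquad\text{whenever }x\in\Omega\text{ and }y=G_F(x)\in\Omega.
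\end{equation}
The question is how large the first step $\beta=\|F'(x_0)^\dagger F(x_0)\|$ may be.

Kantorovich-type theorems under \eqref{two} were proved by H\"aussler \cite{H} and by Hu, Shen and Li \cite{HSL} for Lipschitz derivatives, by Li, Hu and Wang \cite{LHW} under average Lipschitz conditions, and by Gon\c calves and Oliveira \cite{GO} under a majorant condition. For a majorant function $f$, the main theorem of \cite{GO} requires $\beta+\lambda t+f(t)$ to have a zero for some $\lambda\ge\max\{0,-\kappa f'(\beta)\}$. If $L$ is a Lipschitz constant of $\|F'(x_0)^\dagger\|F'$, this becomes
\begin{equation}\label{Delta}
\beta L\le\Delta(\kappa):=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}} .
\end{equation}
Argyros and Hilout \cite{AH1,AH2} and Argyros and George \cite{AG} obtained further sufficient conditions, using recursively defined majorizing sequences and additional center conditions. The theorems of Deuflhard and Heindl \cite{DH} and Bock \cite{Bock} have a different form. They require $\kappa+\beta\omega/2<1$, where $\omega$ involves $F'(y)^\dagger$ at all points $y$ of a sufficiently large ball. Taking $\omega=L/(1-Lr)$ on $B(x_0,r)$ and optimizing $r$ turns them into the test $\beta L\le(6-4\sqrt2)(1-\kappa)$. This is better than \eqref{Delta} near $\kappa=1$ and worse near $\kappa=0$. To our knowledge, no criterion has been shown to be best possible for any $\kappa>0$.

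We determine the best possible criterion under \eqref{one}, for every majorant function and every $\kappa$. It contains the criterion of \cite{GO}, improves it strictly when $\kappa>0$, and comes with a linear rate, whereas \cite{GO} gives rates only for $\lambda=0$. In the Lipschitz case it reads
\begin{equation}\label{lipintro}
\beta L\le\frac{4(1-\kappa)}{5-2\kappa+\sqrt{(1-2\kappa)^2+8}} .
\end{equation}
As $\kappa\to1$, this bound behaves like $\frac23(1-\kappa)$, while $\Delta(\kappa)\sim\frac12(1-\kappa)^2$. Under the stronger hypothesis \eqref{two} we do not find the exact threshold. We do show that, for solutions in the ball used by all these majorant arguments, it exceeds ours by a factor of at most $2$, and at most $3/2$ in the Lipschitz case.

The estimate for a single step is the standard one from the works above, and we arrange it by means of invariant regions, as Ferreira and Svaiter \cite{FS} do. Our contributions are the analysis of the resulting scalar recursion, the integral test, and the examples proving optimality.

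Sect.~\ref{sec:not} fixes the notation. The main theorems are stated and proved in Sect.~\ref{sec:main}, and Sect.~\ref{sec:special} treats the Lipschitz and Smale conditions.

\subsection{Notation and auxiliary results}\label{sec:not}

Vector norms are Euclidean and operators carry the induced norms. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $A^*$ for the adjoint of $A$, and $A^\dagger$ for its Moore-Penrose inverse. Recall that $A^*AA^\dagger=A^*$ and $\ker A^\dagger=\ker A^*$. The following perturbation bound is classical.

\begin{lemma}\label{pert}
Let $A,B:\R^n\to\R^m$ be linear, with $A\ne0$, $\rank B\le\rank A$ and $\|A^\dagger\|\|A-B\|<1$. Then $\rank B=\rank A$ and
$\|B^\dagger\|\le\|A^\dagger\|/(1-\|A^\dagger\|\|A-B\|)$.
\end{lemma}
\begin{proof}
Let $j=\rank A$. The $j$-th singular value of $A$ is $1/\|A^\dagger\|$. By Weyl's inequality, that of $B$ is at least $1/\|A^\dagger\|-\|A-B\|>0$. Hence $\rank B=j$, and this singular value is $1/\|B^\dagger\|$.
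\end{proof}

\section{Semi-local analysis and the exact threshold}\label{sec:main}

We first define the threshold and state the theorems. We then study the scalar recursion, transfer the results to the Gauss-Newton sequence, and finally construct the examples.

Fix $\kappa\in[0,1)$, $R\in(0,\infty]$ and a continuously differentiable $f:[0,R)\to\R$ such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
We denote by $f''$ the right derivative of $f'$. It is finite and nondecreasing, and it is positive on $(0,R)$. Put
\[
a:=-f',\qquad \rho:=\sup\{t\in[0,R):a(t)>0\},\qquad e_f(t,u):=f(u)-f(t)-f'(t)(u-t).
\]
By {\bf h2}, $\rho$ is finite. On $D:=\{(t,s):t\ge0,\ s\ge0,\ t+s<\rho\}$ define
\begin{equation}\label{S}
S(t,s):=\kappa s+\frac{e_f(t,t+s)}{a(t+s)} .
\end{equation}
The \emph{orbit} of a pair $(t_0,s_0)$ is given, as long as it remains in $D$, by
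\begin{equation}\label{rec}
t_{k+1}=t_k+s_k,\qquad s_{k+1}=S(t_k,s_k).
\end{equation}
A pair is \emph{admissible} if its whole orbit lies in $D$. For example, $(t,0)$ is admissible for every $t\in[0,\rho)$. Our auxiliary function is
\begin{equation}\label{phi}
\varphi(t):=\sup\{s\ge0:(t,s)\text{ is admissible}\},\qquad t\in[0,\rho).
\end{equation}
It depends only on $f$ and $\kappa$. Finally, let
\[
q:=\frac{2\kappa-1+\sqrt{(1-2\kappa)^2+8}}{4}\in[\tfrac12,1),\qquad p:=\frac1{2q}\in(\tfrac12,1].
\]
The number $q$ is the only positive solution of the first equation below, and the second is a rearrangement of it:
\begin{equation}\label{pq}
q=\kappa+\frac{1-q}{2q},\qquad (1-q)(1+p)=1-\kappa .
\end{equation}

\begin{theorem}\label{main}
Let $\Omega\subseteq\R^n$ be open and let $F:\Omega\to\R^m$ be continuously differentiable and satisfy \eqref{one}. Let $x_0\in\Omega$ be such that $B(x_0,R)\subseteq\Omega$ and $\beta:=\|F'(x_0)^\dagger F(x_0)\|>0$. Assume that
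\begin{equation}\label{rank}
\rank F'(x)\le\rank F'(x_0)\qquad\text{for all }x\in\Omega,
\end{equation}
and that
\begin{equation}\label{maj}
\|F'(x_0)^\dagger\|\,\|F'(y)-F'(x)\|\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$. Assume also that
\begin{itemize}
\item[{\bf h3)}] $\beta\le\varphi(0)$.
\end{itemize}
Let $(t_k,s_k)$ be the orbit of $(0,\beta)$. Then $\{t_k\}$ increases strictly to a limit $t_*\le\rho\beta/\varphi(0)$. The sequence \eqref{gn} is well defined, stays in $B(x_0,t_*)$, and converges to a point $x_*\in B[x_0,t_*]$. If $x_*\in\Omega$, as is the case when $t_*<R$, then $F'(x_*)^\dagger F(x_*)=0$. For $k\ge0$,
\begin{gather}
\|x_{k+1}-x_k\|\le s_k,\qquad \|x_*-x_k\|\le t_*-t_k,\label{b1}\\
\|x_{k+2}-x_{k+1}\|\le\kappa\|x_{k+1}-x_k\|+\frac{s_{k+1}-\kappa s_k}{s_k^2}\|x_{k+1}-x_k\|^2,\label{b2}\\
t_*-t_{k+1}\le q\,(t_*-t_k).\label{b3}
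\end{gather}
If $\beta<\varphi(0)$, then also
\begin{equation}\label{b4}
t_*-t_{k+1}\le\kappa(t_*-t_k)+\frac{f''(t_*)}{2a(t_*)}(t_*-t_k)^2 .
\end{equation}
In that case $\|x_*-x_k\|=O(\kappa^k)$ if $\kappa>0$, and the convergence is R-quadratic if $\kappa=0$.

The threshold satisfies
\begin{equation}\label{test}
\varphi(0)\ \ge\ (1-\kappa)\int_0^\rho\big(-f'(t)\big)^p\,dt\ \ge\ (1-q)\rho .
\end{equation}
The first inequality is an equality if $\kappa=0$, and both are equalities if $f'(t)=t/\rho-1$. For every fixed $f$,
\begin{equation}\label{asym}
\lim_{\kappa\to1}\frac{\varphi(0)}{1-\kappa}=\int_0^\rho\sqrt{-f'(t)}\,dt .
\end{equation}
\end{theorem}

The next theorem shows that {\bf h3} cannot be weakened.

\begin{theorem}\label{opt}
Let $f$ satisfy {\bf h1} and {\bf h2}, and take $\Omega=\R$ and $x_0=0$.
\begin{itemize}
\item[{\bf i)}] For every $\kappa\in[0,1)$ and every $\beta>\varphi(0)$, there is a continuously differentiable $F:\R\to\R^2$ that satisfies \eqref{one}, \eqref{rank}, \eqref{maj} and $\|F'(0)^\dagger F(0)\|=\beta$, and has no least squares solution. Its Gauss-Newton sequence tends to infinity.
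\item[{\bf ii)}] For every $\kappa\in(0,1)$ and every $\beta>-f((1-\kappa)\rho)$, there is a continuously differentiable $F:\R\to\R^2$ that satisfies \eqref{two}, \eqref{rank}, \eqref{maj} and $\|F'(0)^\dagger F(0)\|=\beta$, and has no least squares solution in $B[0,\rho]$. Moreover, $-f((1-\kappa)\rho)\le(1+p)\varphi(0)$.
\end{itemize}
\end{theorem}

\begin{remark}
Unless $\beta=\varphi(0)$, condition {\bf h3} is decided by finitely many steps of \eqref{rec}. If $\beta>\varphi(0)$, the orbit leaves $D$. If $\beta<\varphi(0)$, then $t_*<\rho$, so eventually $s_k\le(1-q)(\rho-t_k)$. By Proposition~\ref{pint} below, this inequality certifies {\bf h3}.
\end{remark}

\subsection{The auxiliary function and the scalar sequence}

This section proves the statements of Theorem~\ref{main} that do not involve $F$.

\begin{proposition}\label{pS}
For $(t,s)\in D$ the following hold.
\begin{itemize}
\item[{\bf i)}] $e_f(t,t+s)$ and $S(t,s)$ are continuous, nondecreasing in $t$ and in $s$, and positive when $s>0$.
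\item[{\bf ii)}] $e_f(t,t+\theta s)\le\theta^2e_f(t,t+s)$ and $S(t,\theta s)\le\theta S(t,s)$ for $\theta\in[0,1]$.
\item[{\bf iii)}] $f''(t)s^2/2\le e_f(t,t+s)\le f''(t+s)s^2/2$.
\item[{\bf iv)}] For fixed $u<\rho$, the function $t\mapsto S(t,u-t)$ is nonincreasing on $[0,u]$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $e_f(t,t+s)=s\int_0^1[f'(t+\xi s)-f'(t)]\,d\xi$. By {\bf h2}, the bracket is nondecreasing in $t$. As a function of $s$ it is convex, strictly increasing and zero at $0$. It also lies between $f''(t)\xi s$ and $f''(t+s)\xi s$. Since $a$ is decreasing, this proves {\bf i}--{\bf iii}. Item {\bf iv} follows from $e_f(t,u)=\int_t^u[a(t)-a(\xi)]\,d\xi$.
\end{proof}

\begin{proposition}\label{pphi}
The function $\varphi$ is nonincreasing and $t\mapsto t+\varphi(t)$ is nondecreasing. In particular, $\varphi$ is Lipschitz. For $t\in[0,\rho)$,
\begin{equation}\label{fe}
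\varphi(t)\le(1-\kappa)(\rho-t),\qquad t+\varphi(t)<\rho,\qquad \varphi(t+\varphi(t))=S(t,\varphi(t)).
\end{equation}
The pair $(t,s)$ is admissible if and only if $0\le s\le\varphi(t)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{pS}.{\bf i}, decreasing either coordinate of an admissible pair preserves admissibility. So $\varphi$ is nonincreasing, and $(t,s)$ is admissible for $0\le s<\varphi(t)$. The first inequality in \eqref{fe} follows from $s_k\ge\kappa^ks_0$.

Let $(t,s)$ be admissible, put $u=t+s$, and let $t<t'<\rho$. If $t'\le u$, the successor of $(t',u-t')$ is $(u,S(t',u-t'))$. It is admissible because $S(t',u-t')\le S(t,s)$ by Proposition~\ref{pS}.{\bf iv}. Hence $t'+\varphi(t')\ge u$, and this is trivially true if $t'>u$. Taking the supremum over $s$ gives $t'+\varphi(t')\ge t+\varphi(t)$.

The second inequality in \eqref{fe} is clear if $\varphi(t)=0$. Otherwise, for $0<s'<s<\varphi(t)$ we have $t+s+S(t,s')\le t+s+S(t,s)<\rho$. Therefore $t+\varphi(t)\le\rho-S(t,s')<\rho$.

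The function $d(s)=\varphi(t+s)-S(t,s)$ is continuous on $[0,\rho-t)$. If $(t,s)$ is admissible, so is its successor, and $d(s)\ge0$. If $s>\varphi(t)$, the successor is not admissible, and $d(s)\le0$. Thus $d(\varphi(t))=0$, which is the equation in \eqref{fe}. It shows that the orbit of $(t,\varphi(t))$ stays on the graph of $\varphi$, which lies in $D$. So this pair is admissible too.
\end{proof}

The explicit test comes from a family of invariant regions. For $0\le t<r\le\rho$, let
\[
\Lambda_r(t):=(1-\kappa)\int_t^r\left(\frac{a(\xi)}{a(t)}\right)^pd\xi .
\]

\begin{proposition}\label{pint}
If $0<s\le\Lambda_r(t)$, then $t+s<r$ and $S(t,s)\le\Lambda_r(t+s)$. Consequently the orbit of $(t,s)$ satisfies $t_k<r$ for all $k$, and
\begin{equation}\label{low}
\varphi(t)\ge\Lambda_r(t)\ge(1-q)(r-t).
\end{equation}
\end{proposition}
\begin{proof}
Put $u=t+s$. Since $a$ is strictly decreasing, $\Lambda_r(t)<r-t$, so $u<r$.

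We first show that $z:=a(u)/a(t)$ is at least $q$. Let $\mu=f''(u)/a(t)$. Concavity of $a$ gives $\mu s\ge1-z$ and
\[
a(\xi)/a(t)\le\min\{1,\ z-\mu(\xi-u)\},\qquad t\le\xi<r.
\]
The affine function on the right equals $1$ at the point $u-(1-z)/\mu\ge t$, and it vanishes at distance $1/\mu$ to the right of that point. Hence
\[
s\le\Lambda_r(t)\le(1-\kappa)\left(s-\frac{1-z}{\mu}+\frac1{(1+p)\mu}\right).
\]
By \eqref{pq}, this says that $\kappa\mu s+(1-\kappa)(1-z)\le1-q$. As $\mu s\ge1-z$, we get $z\ge q$.

Now put $Z=1/z\in(1,1/q]$ and $b(\xi)=a(\xi)/a(u)$. Then
\[
S(t,s)=(\kappa+Z)s-\int_t^ub,\qquad
\Lambda_r(u)=Z^p\Lambda_r(t)-(1-\kappa)\int_t^ub^p .
\]
Using $\Lambda_r(t)\ge s$, we obtain
\[
S(t,s)-\Lambda_r(u)\le(\kappa+Z-Z^p)s-\int_t^u\big[b-(1-\kappa)b^p\big].
\]
The function $v\mapsto v-(1-\kappa)v^p$ is nondecreasing on $[1,\infty)$, and concavity gives $b(u-\theta s)\ge1+\theta(Z-1)$ for $\theta\in[0,1]$. Therefore $S(t,s)-\Lambda_r(u)\le s\Psi(Z)$, where
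\[
\Psi(Z):=\kappa+\frac{Z-1}2-Z^p+(1-\kappa)\int_0^1\big(1+\theta(Z-1)\big)^p\,d\theta .
\]
Clearly $\Psi(1)=0$. By \eqref{pq},
\[
\Psi(1/q)=q-q^{-p}+(1-q)\frac{q^{-p-1}-1}{q^{-1}-1}=0 .
\]
Since $1+\theta(Z-1)\ge\theta Z$, we have $\theta^2(1+\theta(Z-1))^{p-2}\le Z^{p-2}$, and so
\[
\Psi''(Z)=p(1-p)\left[Z^{p-2}-(1-\kappa)\int_0^1\theta^2\big(1+\theta(Z-1)\big)^{p-2}d\theta\right]\ge0 .
\]
Thus $\Psi\le0$ on $[1,1/q]$, which proves $S(t,s)\le\Lambda_r(u)$.

Induction gives the assertion about the orbit, and with it the first inequality in \eqref{low}. The second follows from \eqref{pq} and the concavity bound $a(\xi)/a(t)\ge(r-\xi)/(r-t)$.
\end{proof}

We call the orbit of $(0,\varphi(0))$ the \emph{critical orbit}. By \eqref{fe} and \eqref{low}, it satisfies $s_k=\varphi(t_k)\ge(1-q)(\rho-t_k)$, so $t_k\to\rho$ along it.

\begin{proposition}\label{peq}
The following statements hold.
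\begin{itemize}
\item[{\bf i)}] If $\kappa=0$, then $\varphi(0)=\int_0^\rho a$.
\item[{\bf ii)}] If $a(t)=\mu(\rho-t)$ on an interval $[b,\rho)$, then $\varphi(t)=(1-q)(\rho-t)$ on that interval.
\item[{\bf iii)}] The limit \eqref{asym} is valid.
\end{itemize}
\end{proposition}
\begin{proof}
If $\kappa=0$, then $a(t_k)s_k-a(t_{k+1})s_{k+1}=\int_{t_k}^{t_{k+1}}a$. Summing along the critical orbit gives {\bf i}.

In case {\bf ii}, the ratios $w_k=s_k/(\rho-t_k)$ of an orbit with $t_0\ge b$ obey
\[
w_{k+1}=\frac{w_k}{1-w_k}\left(\kappa+\frac{w_k}{2(1-w_k)}\right),
\]
and admissibility means that all $w_k<1$. So admissibility depends only on $w_0$, and $\varphi(t)=w(\rho-t)$ for a constant $w\in(0,1)$. By \eqref{fe}, $w$ is a fixed point of this recursion. Then \eqref{pq} gives $1-w=q$.

For {\bf iii}, the lower estimate follows from \eqref{low}, because $p\to1/2$ as $\kappa\to1$. For the upper estimate, put $\varepsilon=1-\kappa$ and fix $r\in(0,\rho)$. Along the critical orbit write $a_k=a(t_k)$, and let $j$ be the last index with $t_j\le r$. We have $s_k\le\varepsilon\rho$ by \eqref{fe}, and $\sqrt{a_k}-\sqrt{a_{k+1}}\le f''(t_{k+1})s_k/(2\sqrt{a_{k+1}})$. With Proposition~\ref{pS}.{\bf iii}, this gives for $k<j$
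\begin{align*}
\sqrt{a_k}\,s_k-\sqrt{a_{k+1}}\,s_{k+1}
&=\varepsilon\sqrt{a_{k+1}}\,s_k+(\sqrt{a_k}-\sqrt{a_{k+1}})s_k-\frac{e_f(t_k,t_{k+1})}{\sqrt{a_{k+1}}}\\
&\le\varepsilon\int_{t_k}^{t_{k+1}}\sqrt a+\frac{\varepsilon^2\rho^2}{2\sqrt{a(r)}}\big(f''(t_{k+1})-f''(t_k)\big).
\end{align*}
Also $s_j\le\varepsilon(\rho-t_j)\le\varepsilon(\rho-r+\varepsilon\rho)$. Summing over $k<j$,
\[
\frac{\varphi(0)}{\varepsilon}\le\int_0^\rho\sqrt a+(\rho-r)+\varepsilon\left(\rho+\frac{\rho^2f''(r)}{2\sqrt{a(r)}}\right).
\]
Let $\varepsilon\to0$ and then $r\to\rho$.
\end{proof}

\begin{corollary}\label{ct}
If $0<\beta\le\varphi(0)$, then $(0,\beta)$ is admissible, $\{t_k\}$ increases strictly to a limit $t_*\le\rho\beta/\varphi(0)$, and \eqref{b3} holds. If $\beta<\varphi(0)$, then \eqref{b4} holds, and $t_*-t_k=O(\kappa^k)$ when $\kappa>0$.
\end{corollary}
\begin{proof}
Admissibility and strict monotonicity follow from Propositions~\ref{pphi} and \ref{pS}.{\bf i}. Let $\theta=\beta/\varphi(0)$, and let $(\bar t_k,\bar s_k)$ be the critical orbit. By Proposition~\ref{pS}.{\bf i}--{\bf ii} and induction, $t_k\le\theta\bar t_k$ and $s_k\le\theta\bar s_k$. Hence $t_*\le\theta\rho$.

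If $s_k<\Lambda_{t_*}(t_k)$, then $s_k\le\Lambda_r(t_k)$ for some $r<t_*$, and Proposition~\ref{pint} gives the contradiction $t_*\le r$. So $s_k\ge\Lambda_{t_*}(t_k)\ge(1-q)(t_*-t_k)$, which is \eqref{b3}.

If $\theta<1$, then $t_*<\rho$. Proposition~\ref{pS}.{\bf iii} gives $s_{j+1}\le\kappa s_j+Cs_j^2$ with $C=f''(t_*)/(2a(t_*))$, and summing over $j\ge k$ yields \eqref{b4}. For $\kappa>0$ it follows that $t_*-t_k\le\kappa^kt_*\prod_{j\ge0}\big(1+C(t_*-t_j)/\kappa\big)$. The product converges by \eqref{b3}.
\end{proof}

We can now compare {\bf h3} with the criterion of \cite[Theorem 3]{GO}. Suppose that $\beta<R$, that $\lambda\ge\max\{0,\kappa a(\beta)\}$, and that $h(t)=\beta+\lambda t+f(t)$ has a smallest zero $\hat t_*\in(0,R)$. By \cite[Proposition 5 and Corollary 8]{GO}, we have $\hat t_*\le\rho$, and the sequence $\hat t_0=0$, $\hat t_{k+1}=\hat t_k+h(\hat t_k)/a(\hat t_k)$ increases strictly to $\hat t_*$.

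\begin{proposition}\label{comp}
In this situation {\bf h3} holds, and $t_*-t_k\le\hat t_*-\hat t_k$ for all $k$. If $\kappa>0$, all these inequalities are strict, including {\bf h3}.
\end{proposition}
\begin{proof}
Let $\hat s_k=\hat t_{k+1}-\hat t_k$. Then $\hat s_0=\beta$ and $h(\hat t_{k+1})=e_f(\hat t_k,\hat t_{k+1})+\lambda\hat s_k$. Since $\lambda\ge\kappa a(\beta)\ge\kappa a(\hat t_{k+1})$, we get $\hat s_{k+1}\ge S(\hat t_k,\hat s_k)$, with strict inequality if $\kappa>0$ and $k\ge1$. By induction, $t_k\le\hat t_k<\rho$ and $s_k\le\hat s_k$, and the latter is strict if $\kappa>0$ and $k\ge2$. Summation gives the comparison of the errors. For $\kappa>0$ we obtain $t_*<\rho$, so the orbit is not the critical one.
\end{proof}

\subsection{Convergence}

Assume the hypotheses of Theorem~\ref{main}. For $(t,s)\in D$ let
\[
K(t,s):=\{x\in\Omega:\ \|x-x_0\|\le t,\ \|G_F(x)-x\|\le s\}.
\]

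\begin{lemma}\label{step}
Let $(t,s)\in D$ with $s>0$, let $x\in K(t,s)$, and put $y=G_F(x)$. Then $y\in K(t+s,S(t,s))$ and
\[
\|G_F(y)-y\|\le\kappa\|y-x\|+\frac{e_f(t,t+s)}{a(t+s)}\,\frac{\|y-x\|^2}{s^2}.
\]
\end{lemma}
\begin{proof}
Put $t'=\|x-x_0\|$ and $s'=\|y-x\|$. Then $\|y-x_0\|\le t'+s'\le t+s<\rho$, so $y\in\Omega$. By \eqref{maj}, $\|F'(x_0)^\dagger\|\|F'(y)-F'(x_0)\|\le1-a(t+s)<1$. Lemma~\ref{pert} and \eqref{rank} now give
\[
\|F'(y)^\dagger\|\le\|F'(x_0)^\dagger\|/a(t+s).
\]
Let $E=F(y)-F(x)-F'(x)(y-x)$. Integrating \eqref{maj} along $[x,y]$ and using Proposition~\ref{pS}.{\bf i}--{\bf ii},
\[
\|F'(x_0)^\dagger\|\|E\|\le s'\int_0^1[f'(t'+\xi s')-f'(t')]\,d\xi=e_f(t',t'+s')\le e_f(t,t+s)\,(s'/s)^2 .
\]
Since $F(y)=r_F(x)+E$, we have $\|G_F(y)-y\|\le\|F'(y)^\dagger r_F(x)\|+\|F'(y)^\dagger\|\|E\|$. The stated estimate follows from \eqref{one} and the two bounds above. Its right side is at most $S(t,s)$, which gives the inclusion.
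\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.}
The scalar statements are contained in Propositions~\ref{pint} and \ref{peq} and Corollary~\ref{ct}. Since $x_0\in K(0,\beta)$, Lemma~\ref{step} shows by induction that $x_k$ is well defined and lies in $K(t_k,s_k)$, and that \eqref{b2} holds. As $\sum_{j\ge k}s_j=t_*-t_k$, the sequence $\{x_k\}$ converges and satisfies \eqref{b1}. The rates follow from those of $\{t_k\}$. If $x_*\in\Omega$, we may pass to the limit in
\[
F'(x_k)^*F(x_k)=F'(x_k)^*F'(x_k)(x_k-x_{k+1}).
\]
This gives $F'(x_*)^*F(x_*)=0$, that is, $F'(x_*)^\dagger F(x_*)=0$. \qed

\begin{remark}
Center conditions, as used in \cite{AG,AH1,AH2}, can be added. Suppose that $\|F'(x_0)^\dagger\|\|F'(x)-F'(x_0)\|\le1-a_0(\|x-x_0\|)$ on $B(x_0,R)$, where $a_0\ge a$ is nonincreasing. The proof of Lemma~\ref{step} then works with $a_0$ in the denominator of \eqref{S}, provided $t+s<R$ and $a_0(t+s)>0$. So convergence, \eqref{b1} and \eqref{b2} hold whenever the modified orbit is bounded and respects these two restrictions. Theorem~\ref{opt} concerns the data $(f,\kappa,\beta)$ only.
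\end{remark}

\subsection{Optimality of the criterion}

Our examples are plane curves with a large residual. The next lemma produces such a curve with prescribed speed and prescribed Gauss-Newton map.

\begin{lemma}\label{real}
Let $0\le\kappa'<\kappa$, $0<\theta<1$ and $\nu>0$, and let $J$ be a compact interval with $f''(|x|)\ge\nu$ on $J\cap(-R,R)$. Let $A:\R\to(0,\infty)$ and $\psi:\R\to\R$ be locally Lipschitz, with $\psi'=0$ outside $J$ and
\begin{equation}\label{A}
A(0)=1,\qquad |A'(x)|\le f''(|x|)\quad\text{for almost every }x\in(-R,R).
\end{equation}
Put $P(x)=\psi(x)-\int_0^xA$ and $g(x)=x+P(x)/A(x)$. Then there is a continuously differentiable $F:\R\to\R^2$ such that $F'$ never vanishes, \eqref{maj} holds with $x_0=0$, and $G_F(x/\theta)=g(x)/\theta$ for all $x$. Moreover, the inequality in \eqref{two} holds at the pair $(x/\theta,y/\theta)$ whenever
\begin{itemize}
\item[{\bf a)}] $\psi$ is constant between $x$ and $y$, or
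\item[{\bf b)}] $A(y)\ge\nu$ and $|\psi(y)-\psi(x)|\le\kappa'A(y)|y-x|$.
\end{itemize}
\end{lemma}
\begin{proof}
For a large constant $c$, define
\[
Q(x)=\Big(c^2-2\int_0^x\psi'P\Big)^{1/2},\qquad \vartheta(x)=\int_0^x\frac{\psi'}{Q}.
\]
Since $\psi'$ is essentially bounded and has compact support, $Q/c\to1$ uniformly on $\R$ as $c\to\infty$. Let $T=(\cos\vartheta,\sin\vartheta)$, $N=(-\sin\vartheta,\cos\vartheta)$ and $H=PT+QN$. Then $H$ is locally Lipschitz and, almost everywhere,
\[
H'=(P'-Q\vartheta')T+(Q'+P\vartheta')N=-AT .
\]
The right side is continuous, so $H$ is continuously differentiable and $H'=-AT$ everywhere. Thus $H'(x)^\dagger v=-\langle T(x),v\rangle/A(x)$, which gives $G_H=g$ and $r_H=QN$. It follows that
\[
|H'(y)^\dagger r_H(x)|=\frac{Q(x)\,|\sin(\vartheta(y)-\vartheta(x))|}{A(y)}
\le\frac1{A(y)}\left|\int_x^y\frac{Q(x)}{Q(\xi)}\psi'(\xi)\,d\xi\right| .
\]
In case {\bf a} this is zero. For large $c$, the last integral differs from $\psi(y)-\psi(x)$ by at most $(\kappa-\kappa')\nu|y-x|$, for all $x$ and $y$. So in case {\bf b} the expression is at most $\kappa|y-x|$.

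The derivative $H'$ is locally Lipschitz, and $\|H''\|\le|A'|+A|\psi'|/Q$ almost everywhere. The last term vanishes outside $J$, and on $J$ it is at most $(1/\theta-1)\nu$ for large $c$. Hence $\|H''(x)\|\le f''(|x|)/\theta$ almost everywhere on $(-R,R)$.

Set $F(x)=H(\theta x)/\theta$. Then $\|F'(0)^\dagger\|=1$ and $\|F''(x)\|\le f''(\theta|x|)\le f''(|x|)$ almost everywhere on $(-R,R)$. Integration gives \eqref{maj}. The other claims follow from $F(x/\theta)=H(x)/\theta$ and $F'(x/\theta)=H'(x)$.
\end{proof}

For item {\bf i} of Theorem~\ref{opt}, condition \eqref{one} must hold at every point, and not only at the iterates. We achieve this by taking the step length to be the auxiliary function of slightly perturbed data, and then enlarging it slowly near $\rho$.

\medskip
\noindent{\bf Proof of Theorem~\ref{opt}.i.}
\emph{Step 1: the speed.} For parameters $0<\tau_2\le\delta<\rho$, put $\mu=a(\rho-\delta)/\delta$ and
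\[
\tilde a(t)=\begin{cases}a(t),&0\le t\le\rho-\delta,\\ \mu(\rho-t),&\rho-\delta\le t<\rho,\end{cases}
\qquad
b(t)=\begin{cases}1,&t\le0,\\ \tilde a(t),&0\le t\le\rho-\tau_2,\\ \mu\tau_2e^{(\rho-\tau_2-t)/\tau_2},&t\ge\rho-\tau_2.\end{cases}
\]
Since $a$ is concave and positive on $[0,\rho)$, we have $\mu\ge f''(\rho-\delta)$. So $\tilde a$ is concave and strictly decreasing.

The function $A(x)=b(x-\delta)$ satisfies \eqref{A}. Indeed, $A'=0$ for $x<\delta$, and $|A'(x)|=f''(x-\delta)\le f''(x)$ for almost every $x\in(\delta,\rho)$. The range $\rho<x<R$ is nonempty only if $a(\rho)=0$, and there $|A'(x)|\le\mu=(f'(\rho)-f'(\rho-\delta))/\delta\le f''(x)$.

If $\kappa=0$, then $\beta>\int_0^\rho a$. Take $\tau_2=\delta$ so small that $\beta>\int_0^\rho a+2\delta$. Then $\int_0^\infty A<\beta$. The function $F(x)=(\beta-\int_0^xA,\,0)$ satisfies \eqref{maj} and has $r_F=0$, $G_F(0)=\beta$ and $G_F(x)>x$ for all $x$. The conclusion follows as at the end of Step 5. From now on let $\kappa>0$.

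\emph{Step 2: the choice of $\delta$.} For $\delta<\min\{\kappa,\rho\}$ put $\tilde\kappa=\kappa-\delta$. Let $\tilde\varphi$ and $\tilde q$ correspond to $\tilde\kappa$ and the majorant $-\int_0^t\tilde a$ on $[0,\rho)$. Fix $\beta'\in(\varphi(0),\beta)$. We claim that $\tilde\varphi(0)<\beta'$ for all small $\delta$.

Otherwise, the perturbed orbit $(\tilde t_k,\tilde s_k)$ of $(0,\beta')$ stays in $D$ along some sequence $\delta\to0$. Suppose that the $k$-th point $(t_k,s_k)$ of the unperturbed orbit of $(0,\beta')$ is defined and is the limit of $(\tilde t_k,\tilde s_k)$, as is true for $k=0$. From $\tilde t_k+(1+\tilde\kappa)\tilde s_k\le\tilde t_{k+2}<\rho$ we get $t_k+(1+\kappa)s_k\le\rho$. Since $\kappa s_k>0$, this gives $t_k+s_k<\rho$. For small $\delta$ we then have $\tilde a=a$ on $[0,\tilde t_{k+1}]$, so the supposition holds for $k+1$. By induction $(0,\beta')$ is admissible, contradicting $\beta'>\varphi(0)$.

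We may therefore fix $\delta$ with $\tilde\varphi(0)+\delta<\beta$. Put $\kappa'=\kappa-\delta/2$ and $w_0=1-\tilde q\in(0,\frac12)$. By Proposition~\ref{peq}.{\bf ii}, $\tilde\varphi(t)=w_0(\rho-t)$ on $[\rho-\delta,\rho)$.

\emph{Step 3: the step length.} The function $\ell(w)=1-w-w/(2(1-w))$ is decreasing on $(0,1)$. It satisfies $\ell(\frac12)=0$ and, by \eqref{pq}, $\ell(w_0)=\tilde\kappa$. Choose $\eta\in(0,\frac19]$ with
\begin{equation}\label{eta}
\ell(\tfrac12+\eta)\ge-\kappa',\qquad \tilde\kappa+10\eta/w_0\le\kappa' .
\end{equation}
Define $\tau_1\in(0,\delta/2)$ by $w_0+\eta\ln(\delta/(2\tau_1))=\frac12+\eta$, and put $\tau_2=\sqrt\eta\,\tau_1\le\tau_1/3$. Writing $\tau=\rho-t$, set
\[
\sigma(t)=\begin{cases}\tilde\varphi(0)-t,&t\le0,\\ \tilde\varphi(t),&0\le t\le\rho-\delta/2,\\ \tau\big(w_0+\eta\ln(\delta/(2\tau))\big),&\tau_1\le\tau\le\delta/2,\end{cases}
\qquad \chi(t)=b(t)\sigma(t)+\int_0^tb .
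\]
Extend $\chi$ as a constant to $t\ge\rho-\tau_1$, and extend $\sigma$ so that the formula for $\chi$ remains valid. Both functions are locally Lipschitz, and $\chi$ is also constant for $t\le0$.

For $\tau_2\le\tau\le\tau_1$ we find $b\sigma=\mu(\eta\tau_1^2+\tau^2/2)$, which equals $\frac32\mu\tau_2^2$ at $\tau=\tau_2$. Beyond that point $b\sigma$ decreases by at most $\int_{\rho-\tau_2}^\infty b=\mu\tau_2^2$. Hence $\sigma>0$ on $\R$.

\emph{Step 4: the one-step inequality.} Let $t\le\rho-\tau_1$, put $u=t+\sigma(t)$, and consider
\[
\Gamma(t):=\frac{\chi(u)-\chi(t)}{b(u)\sigma(t)}=\frac{\sigma(u)}{\sigma(t)}-\frac1{b(u)\sigma(t)}\int_t^u[b(t)-b(\xi)]\,d\xi .
\]
We show that $u\le\rho-\tau_2$ and $|\Gamma(t)|\le\kappa'$.

If $0\le t\le\rho-\delta$, monotonicity of $t+\tilde\varphi(t)$ gives $u\le\rho-(1-w_0)\delta\le\rho-\delta/2$. The equation in \eqref{fe} for $\tilde\varphi$ then says that $\Gamma(t)=\tilde\kappa$. If $t<0$, then $u=\tilde\varphi(0)$ and $\chi(t)=\chi(0)$, so $0\le\Gamma(t)\le\Gamma(0)=\tilde\kappa$.

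It remains to treat $\tau_1\le\tau\le\delta$. The function $W(\tau)=\sigma(\rho-\tau)/\tau$ is nonincreasing on $[\tau_2,\delta]$, and it equals $\frac12+\eta\tau_1^2/\tau^2$ on $[\tau_2,\tau_1]$. Put $w=W(\tau)\in[w_0,\frac12+\eta]$. Then
\[
\rho-u=(1-w)\tau\ge\tau/3\ge\tau_1/3\ge\tau_2 .
\]
Consequently $w_+=W(\rho-u)$ satisfies $0\le w_+-w\le\eta\ln3+8\eta\le10\eta$. Since $b(\xi)=\mu(\rho-\xi)$ on $[t,u]$,
\[
\Gamma(t)=\frac{w_+(1-w)}{w}-\frac{w}{2(1-w)}=\ell(w)+(w_+-w)\frac{1-w}{w}.
\]
By \eqref{eta}, this lies in $[-\kappa',\kappa']$.

\emph{Step 5: conclusion.} Apply Lemma~\ref{real} with
\[
A(x)=b(x-\delta),\qquad\psi(x)=\chi(x-\delta)+\delta,\qquad J=[\delta,\rho+\delta],
\]
$\nu=\min\{f''(\delta),\mu\tau_2\}$ and $\theta=(\tilde\varphi(0)+\delta)/\beta$. Here $g(x)=x+\sigma(x-\delta)$. The pair $(x,g(x))$ satisfies {\bf b} if $x-\delta\le\rho-\tau_1$, by Step 4, and it satisfies {\bf a} otherwise. Thus $F$ satisfies \eqref{one} on $\R$, as well as \eqref{rank} and \eqref{maj}, and $G_F(0)=\sigma(-\delta)/\theta=\beta$.

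Since $G_F(x)>x$ for all $x$, there is no least squares solution. The iterates increase, and a finite limit would be a fixed point of the continuous map $G_F$. So they tend to infinity. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{opt}.ii.}
Choose $\kappa'\in(0,\kappa)$ and $\delta\in(0,\rho)$ so that, with $\tau=(1-\kappa')\rho$, the number $\beta'=-f(\tau)+2\delta$ is less than $\beta$. Let $A=1$ on $(-\infty,0]$ and $A(x)=a(\min\{x,\tau\})$ for $x\ge0$. Let $\psi(0)=\beta'$, with $\psi'=\kappa'a(\tau)$ on $J=[\delta,\rho]$ and $\psi'=0$ elsewhere.

Apply Lemma~\ref{real} with $\theta=\beta'/\beta$ and $\nu=\min\{f''(\delta),a(\tau)\}$. As $A\ge a(\tau)$, every pair $(x,y)$ satisfies {\bf b}. So \eqref{two} holds, and $G_F(0)=\beta$. The function $P$ is decreasing and
\[
P(\rho)=\beta'+\kappa'a(\tau)(\rho-\delta)+f(\tau)-a(\tau)(\rho-\tau)=2\delta-\kappa'a(\tau)\delta>0 .
\]
Hence $G_F$ has no fixed point in $(-\infty,\rho/\theta]$. Finally, by \eqref{pq} and \eqref{test},
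\[
-f((1-\kappa)\rho)\le(1-\kappa)\rho=(1+p)(1-q)\rho\le(1+p)\varphi(0),
\]
which completes the proof. \qed

\section{Special cases}\label{sec:special}

We now apply Theorems~\ref{main} and \ref{opt} to the two classical majorant functions.

\subsection{Convergence result for the Lipschitz condition}

\begin{theorem}\label{lip}
Let $F:\Omega\to\R^m$ be continuously differentiable and satisfy \eqref{one} and \eqref{rank}, and let $\beta=\|F'(x_0)^\dagger F(x_0)\|>0$. Suppose that $R>\beta/(1-q)$, that $B(x_0,R)\subseteq\Omega$, and that for some $L>0$
\[
\|F'(x_0)^\dagger\|\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in B(x_0,R).
\]
If
\[
\beta L\le1-q=\frac{4(1-\kappa)}{5-2\kappa+\sqrt{(1-2\kappa)^2+8}},
\]
then the sequence \eqref{gn} converges to a least squares solution $x_*$, and $\|x_*-x_k\|\le q^k\beta/(1-q)$.

Conversely, take $\Omega=\R$ and $R=\infty$. In each of the following cases there is an $F$ that satisfies all the other hypotheses and has the stated property.
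\begin{itemize}
\item[{\bf i)}] If $\beta L>1-q$: it has no least squares solution.
\item[{\bf ii)}] If $\kappa>0$ and $\beta L>(1-\kappa^2)/2$: it satisfies \eqref{two} and has no least squares solution in $B[x_0,1/L]$. Here $(1-\kappa^2)/2\le\frac32(1-q)$.
\item[{\bf iii)}] If $\kappa>0$ and $\beta L>4(1-\kappa)$: it satisfies \eqref{two} and its Gauss-Newton sequence has period two.
\end{itemize}
\end{theorem}
\begin{proof}
Take $f(t)=Lt^2/2-t$, so that $\rho=\min\{R,1/L\}$. By \eqref{test}, $\beta\le(1-q)\rho\le\varphi(0)$. Theorem~\ref{main} applies and gives $t_*\le\beta/(1-q)<R$, which proves the first part.

For $R=\infty$ we have $\varphi(0)=(1-q)/L$ and $-f((1-\kappa)\rho)=(1-\kappa^2)/(2L)$. So the examples in {\bf i} and {\bf ii} come from Theorem~\ref{opt}. By \eqref{pq}, $\kappa=1/(2p)+1/2-p$, and therefore
\[
3-\frac{1-\kappa^2}{1-q}=3-(1+\kappa)(1+p)=\frac{(2p-1)(p^2+1)}{2p}\ge0 .
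\]

For {\bf iii}, choose $\kappa'\in(0,\kappa)$ with $d:=4(1-\kappa')/L<\beta$. On $J=[0,d]$ let $A(x)=1+L\min\{x,d-x\}$ and $\psi(x)=d-\kappa'x$, and extend both continuously by constants. Apply Lemma~\ref{real} with $\theta=d/\beta$ and $\nu=\min\{1,L\}$. Every pair satisfies {\bf b}. Since $P(0)=d$ and $P(d)=-\kappa'd-Ld^2/4=-d$, we get $g(0)=d$ and $g(d)=0$. The iterates thus alternate between $0$ and $\beta$.
\end{proof}

Item {\bf iii} shows that the order $1-\kappa$ is optimal under \eqref{two} even if the iterates may travel arbitrarily far. The table compares the bounds on $\beta L$, to three significant digits.
\[
\begin{array}{l|cccc}
\kappa&0.1&0.5&0.9&0.99\\\hline
\Delta(\kappa)\text{ in \eqref{Delta}}&0.446&0.172&0.00551&0.0000505\\
(6-4\sqrt2)(1-\kappa)&0.309&0.172&0.0343&0.00343\\
1-q\text{ in Theorem~\ref{lip}}&0.465&0.293&0.0652&0.00665\\
\text{upper limit }(1-\kappa^2)/2\text{ under \eqref{two}}&0.495&0.375&0.0950&0.00995
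\end{array}
\]

\subsection{Convergence result under Smale's condition}

Point estimates go back to Smale \cite{Sm}. For systems with constant rank derivatives, see \cite{DK,LHW}.

\begin{theorem}\label{smale}
Let $F:\Omega\to\R^m$ be analytic and satisfy \eqref{one} and \eqref{rank}, and let $\beta=\|F'(x_0)^\dagger F(x_0)\|>0$. Suppose that
\[
\gamma:=\sup_{j\ge2}\left(\frac{\|F'(x_0)^\dagger\|\,\|F^{(j)}(x_0)\|}{j!}\right)^{1/(j-1)}\in(0,\infty),\qquad B(x_0,1/\gamma)\subseteq\Omega .
\]
If
\[
\beta\gamma\le(1-\kappa)\int_{1/\sqrt2}^1(2-v^{-2})^p\,dv,
\]
then the sequence \eqref{gn} converges to a least squares solution $x_*$, and $\|x_*-x_k\|\le q^k\beta/(1-q)$. The integral increases from $3-2\sqrt2$ at $\kappa=0$ to the limit $1-\pi/4$ as $\kappa\to1$.
\end{theorem}
\begin{proof}
Let $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. The Taylor series of $F$ at $x_0$ converges on $B(x_0,R)$, and by analyticity it represents $F$ there. With $t=\|x-x_0\|<R$ we get
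\[
\|F'(x_0)^\dagger\|\|F''(x)\|\le\sum_{j\ge2}j(j-1)\gamma^{j-1}t^{j-2}=f''(t),
\]
and integration along segments gives \eqref{maj}. Here $a(t)=2-(1-\gamma t)^{-2}$ and $\rho=(1-1/\sqrt2)/\gamma<R$. Substitute $v=1-\gamma t$ in \eqref{test} and apply Theorem~\ref{main}.

The exponent $p$ decreases from $1$ to $1/2$ as $\kappa$ increases. For these two exponents the integrand has the primitives $2v+1/v$ and $\sqrt{2v^2-1}-\arctan\sqrt{2v^2-1}$, which give the stated values.
\end{proof}

\begin{remark}
Two statements in the arXiv version of \cite{GO} look stronger than their counterparts here, but they do not hold for all $\kappa>0$. For $0<\kappa'<\kappa$ and large $c$, consider
\[
F(x)=\Big(x+\beta,\ \ c-\frac{\kappa'x^2}{2c},\ \ \frac{x^2}{c(1+x^2)}\Big),\qquad\Omega=(-1,1),\quad x_0=0 .
\]
Then $\|F'(0)^\dagger\|=1$, $\gamma=1$ and $\|F'\|\ge1$. In $C^1[-1,1]$ we have $F'(x)^\dagger F(x)=\beta+(1-\kappa')x+O(c^{-2})$. Moreover,
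\[
\langle F'(y),r_F(x)\rangle=\langle F'(y)-F'(x),r_F(x)\rangle=\big(-\kappa'+O(c^{-2})\big)(y-x),
\]
so \eqref{two} holds for large $c$.

If $\beta>1-\kappa'$ and $c$ is large, there is no least squares solution in $\Omega$. Hence a valid bound on $\beta\gamma$ cannot exceed $1-\kappa$, and Theorem~\ref{smale} has the optimal order. In particular, the bound $\beta\gamma\le3-2\sqrt2$ printed in \cite[Theorem 16]{GO} fails for $\kappa$ near $1$. The discriminant condition in its proof actually requires $\beta\gamma\le(\sqrt{2-\kappa}-1)^2$, which is of order $(1-\kappa)^2$.

If instead $\beta$ is small, the hypotheses of \cite[Theorem 3]{GO} hold, and consecutive steps have ratio $\kappa'+O(c^{-2})$. Put $\theta_k=|x_{k+1}-x_k|/\hat s_k$, with $\hat s_k$ as in Proposition~\ref{comp}. Since $\hat s_1\ge\kappa\beta$, we have $\theta_1<1$. Inequality (12) of \cite{GO} asserts that $\theta_k\le\theta_{k-1}^2$, which would force the steps to decay faster than geometrically. This is why \eqref{b2} contains a linear term. For $\kappa=0$ the two inequalities coincide.
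\end{remark}

\section{Final remarks}

Under \eqref{one}, Theorems~\ref{main} and \ref{opt} settle which triples $(f,\kappa,\beta)$ guarantee convergence of the Gauss-Newton method. Under the stronger hypothesis \eqref{two} with $\kappa>0$, the threshold for convergence within $B[x_0,\rho]$ lies between $\varphi(0)$ and $-f((1-\kappa)\rho)$. We have not determined it. By Theorem~\ref{opt}.{\bf i}, any argument that goes beyond $\varphi(0)$ must use \eqref{two} at pairs of points that are not joined by a Gauss-Newton step.

\end{document}
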